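# The price of missing time stamps in online distributed NE seeking with fast-moving equilibria

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper studies strongly monotone online games whose gradients arrive after unknown delays of at most $\tau$ steps and carry no time stamps. The Nash equilibrium may move by a constant amount at every step, but its path lies in a known set of at most $e^H$ paths. Pseudo-gradients are Lipschitz, action sets are compact and convex, and costs and delays are fixed in advance. Given $\tau$, a randomized distributed algorithm attains expected dynamic regret $O(\tau\sqrt{TH\log T})$, with a constant exponential in the joint dimension. Three lower bounds show that each feature of this guarantee is needed in the worst case. Deterministic algorithms suffer linear regret on a set of two paths. For $\tau\ge2$, $T\ge4\tau^4$ and $H\ge\log T$, randomized algorithms suffer $\Omega(\min\{T,\tau\sqrt{TH/\log T}\})$. Both of these bounds use active constraints. Finally, on $N$-player games with delay two, interior equilibria of period two and condition number polynomial in $N$, regret stays linear up to $T=e^{\Omega(N)}$. With time stamps, a deterministic algorithm attains $O(\tau H)$ with a polynomial constant. Both algorithms enumerate the candidate paths, so the results concern information rather than computation.

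**KEYWORDS**

noncooperative games; Nash equilibrium; online distributed algorithm; unknown delays; minimax regret

---

In an online game, networked players try to follow the Nash equilibrium (NE) of costs that change over time and are revealed only after play. The usual guarantees [2–5] depend on the variation of the NE path, such as $\phi_T=\sum_{t<T}\|x^*_{t+1}-x^*_t\|$, and require it to be sublinear. Su et al. [1] brought unknown, heterogeneous, time-varying delays into this setting. They state a regret bound $O(T^{(5+\theta)/6})$ when the NE and the pseudo-gradient both have variation $O(T^\theta)$. Their update never uses the time at which a gradient was generated. It therefore operates in the model of Refs. [6–7], where gradients carry no time stamps.

The environments behind this work do not slow down. The market simulated in Ref. [1] has sinusoidal coefficients, which can make $\phi_T$ linear in $T$. Such motion can be handled when feedback is immediate. Hadiji et al. [8] track periodic solutions of unknown period with logarithmic or constant error, and internal models give exact tracking for quadratic costs [9]. These methods need to know which phase each gradient belongs to. Methods for unlabelled feedback avoid that question: they treat a late gradient as current [1, 6–7], or hold the action fixed for longer than the delay [10]. Neither approach follows an NE that moves far within one delay. Dynamic regret bounds for delayed convex optimization [11] again depend on the path variation.

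This paper determines what the missing stamps cost when the NE moves fast. Path variation is replaced by the entropy $H$ of a known set of candidate paths. The contributions, all under Assumptions 1–3 below, are as follows.

1) A randomized distributed algorithm that knows a delay bound $\tau$ has regret $O(\tau\sqrt{TH\log T})$, plus a term linear in the distance from the NE path to the set (Theorem 1). To my knowledge, this is the first sublinear bound for unstamped delays that allows linear path variation. It covers quasi-periodic equilibria with unknown frequencies (Section 3).

2) In the worst case over sets and games, randomization is necessary (Theorem 2). The rate is optimal in $T$, $\tau$ and $H$ jointly, up to a factor $O(\log T)$, when $\tau\ge2$, $T\ge4\tau^4$ and $H\ge\log T$ (Theorem 3). With stamps the rate is $\tau H$ (Proposition 1).

3) Missing stamps can make learning exponentially slow in the number of players. On a family whose parameters are polynomial in $N$, regret is polynomial in $N$ with stamps, and linear up to $T=e^{\Omega(N)}$ without them (Theorem 4).

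Several tools come from elsewhere. The upper bound uses random perturbations as in watermarking [12] and one-point gradient estimation [13], linear multiplicative updates [14], and interleaved copies [15]. The lower bounds use decoys as in shuffle privacy [16], the integration by parts behind the van Trees inequality [17], and moment matching [18].

**Notations:** $\|\cdot\|$ is the Euclidean norm, $\mathcal P_X$ is the projection onto $X$, and $\mathbb B(y,r)$ is a closed ball. A set is $r$-separated if its pairwise distances exceed $r$. In $\mathbb R^n$, such a subset of a ball of radius $r'$ has at most $(1+2r'/r)^n$ points. The squared Hellinger distance is $d_H^2(P,Q)=1-\int\sqrt{dP\,dQ}$, and total variation distance is at most $\sqrt{2d_H^2}$. Logarithms are natural.

## 1 Preliminaries

### 1.1 Graph theory

Players $1,\dots,N$ are the nodes of a directed graph $\mathcal G$ and send messages along its links once per step. If $\mathcal G$ is strongly connected, a message forwarded by every recipient reaches all players within $N-1$ steps. This is called flooding.

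### 1.2 Problem formulation

At time $t=1,\dots,T$, with $T\ge2$, player $i$ chooses $x_{i,t}\in\mathcal M_i\subset\mathbb R^q$ and a feasible estimate $\hat x_{-i,t}$ of the other actions. Its cost is $J_{i,t}$. Write $\mathcal M=\prod_i\mathcal M_i$, $F_{i,t}=\nabla_{x_i}J_{i,t}$ and $F_t=\mathrm{col}(F_{1,t},\dots,F_{N,t})$.

The gradient $g_{i,t}=F_{i,t}(x_{i,t},\hat x_{-i,t})$ is delivered at the end of step $t+\tau_{i,t}-1$. Without time stamps, player $i$ sees at step $t$ only the multiset
$$\{g_{i,k}:k+\tau_{i,k}-1=t\}.$$
With time stamps, it also sees each index $k$.

**Assumption 1:** $\mathcal G$ is strongly connected.

**Assumption 2:** Each $\mathcal M_i$ is nonempty, compact and convex, and $\mathcal M$ has diameter at most $D$. On $\mathcal M$, each $F_t$ is $\mu$-strongly monotone and $L$-Lipschitz, and $\|F_{i,t}\|\le G$.

**Assumption 3:** Costs and delays are fixed before play, and $1\le\tau_{i,t}\le\tau$.

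The unique NE $x_t^*$ is characterized by
$$\langle F_t(x_t^*),x-x_t^*\rangle\ge0\quad\text{for all }x\in\mathcal M.\tag{1}$$

**Definition 1:** As in Refs. [1–2], the dynamic regret of player $i$ is
$$R_{i,T}=\sum_{t=1}^T\big(J_{i,t}(x_{i,t},x^*_{-i,t})-J_{i,t}(x_t^*)\big).$$

Every summand is nonnegative, and
$$\frac\mu2\sum_t\|x_{i,t}-x^*_{i,t}\|^2\le R_{i,T}\le G\sum_t\|x_t-x_t^*\|.\tag{2}$$

**Definition 2:** A nonempty set $\mathcal K\subset\mathcal M^T$ has entropy at most $H\ge1$ if $|\mathcal K|\le e^H$. The distance from the NE path to $\mathcal K$ is $\mathrm{dist}(x^*,\mathcal K)=\min_{z\in\mathcal K}\sum_t\|z_t-x^*_t\|$.

The players know $T$, $\mathcal M$, $\mathcal K$, the constants of Assumption 2, and an integer $W\ge\max\{\tau,N\}$. They share a random seed, which one player could flood at an extra regret of at most $NGD$.

**Remark 1:** The set $\mathcal K$ describes only the equilibria. The costs are otherwise arbitrary and may change completely at every step. In the algorithms below, all players compute the same joint action, so their estimates are exact. The lower bounds hold even for a central controller that knows all delays and pools all received multisets.

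## 2 Main results

### 2.1 A test that needs no time stamps

In Sections 2.1 and 2.2, actions and costs are rescaled so that $D=L=1$, and we take $\mu\le1\le G$. Let $\Lambda$ be the smallest power of two with $\Lambda\ge48\sqrt N/\mu^2$, and put
$$n_0=N\lceil1+8/\mu\rceil^q,\qquad\gamma=\frac{\mu}{4n_0}.$$

A player cannot tell which gradient answers which action. However, strong monotonicity forces a gradient to respond when the player perturbs its own action. The test below turns this response into a statement about the distance to the NE.

Fix a center $y\in\mathcal M$ and a scale $s\in(0,1]$. For each $i$, choose a maximal $\mu/4$-separated subset $V_i$ of
$$\{v:\|v\|=1,\ y_i+sv\in\mathcal M_i\}.$$
A *probe* is a pair $(i,v)$ with $v\in V_i$. Its perturbed point $y'$ is $y$ with $y_i$ replaced by $y_i+sv$. Its statistic is
$$h(g)=\max\Big\{0,\ \inf_{w\in Z}\Big(\langle w-g,v\rangle+\frac\mu2\|w-g\|\Big)\Big\},\tag{3}$$
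where $Z=\{w\in\mathbb R^q:\|y_i-\mathcal P_{\mathcal M_i}(y_i-w)\|\le3s\}$.

The function $h$ is 2-Lipschitz and vanishes on $Z$. Since $0\in Z$, it satisfies $0\le h(g)\le2\|g\|$.

Pad the list of probes to length $n_0$ with null probes, for which $i=1$, $y'=y$ and $h=0$. The *response* of a probe at time $t$ is $h(F_{i,t}(y))-h(F_{i,t}(y'))$. Let $\rho_t(y,s)$ be the average of the $n_0$ responses.

**Lemma 1:** Every response lies in $[0,2s]$. If $\|y-x_t^*\|\le s$, then $\rho_t(y,s)=0$. If $\|y-x^*_t\|\ge\Lambda s$, then $\rho_t(y,s)\ge2\gamma s$.

**Proof:** Drop the index $t$. For a non-null probe, put $g=F_i(y)$ and $g'=F_i(y')$. Assumption 2 gives $\langle g'-g,v\rangle\ge\mu s$ and $\|g'-g\|\le s$. Replacing $g$ by $g'$ therefore lowers each term of the infimum in (3) by at least $\mu s/2$. Hence
$$\min\{h(g),\mu s/2\}\le h(g)-h(g')\le\min\{h(g),2s\}.\tag{4}$$

Suppose $\|y-x^*\|\le s$. Since $x_i^*=\mathcal P_{\mathcal M_i}(x_i^*-F_i(x^*))$ and projections are nonexpansive, $g\in Z$. By (4), the response is zero.

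Suppose $\|y-x^*\|\ge\Lambda s$, and let $p=\mathcal P_{\mathcal M}(y-F(y))$. Add (1) at $x=p$ to the projection inequality $\langle F(y)+p-y,x^*-p\rangle\ge0$. This gives the standard error bound
$$\mu\|y-x^*\|^2\le\langle F(y)-F(x^*),y-x^*\rangle\le2\|y-x^*\|\,\|y-p\|.$$
So some player $i$ has $r:=\|p_i-y_i\|\ge24s/\mu$. By convexity, the direction $v_0=(p_i-y_i)/r$ satisfies $y_i+sv_0\in\mathcal M_i$. Choose $v\in V_i$ within $\mu/4$ of $v_0$, and keep $g=F_i(y)$.

For $w\in Z$, let $p_w=\mathcal P_{\mathcal M_i}(y_i-w)$ and $u=(p_i-p_w)/\|p_i-p_w\|$. Since $\|p_w-y_i\|\le3s$, we have $\|u-v_0\|\le6s/r\le\mu/4$. Thus $\|u-v\|\le\mu/2$. Firm nonexpansiveness of the projection gives
$$\langle w-g,v\rangle+\frac\mu2\|w-g\|\ge\langle w-g,u\rangle\ge\|p_i-p_w\|\ge r-3s\ge s.$$
Hence $h(g)\ge s$, and by (4) this probe has response at least $\mu s/2$. The other responses are nonnegative. □

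### 2.2 The algorithm and its regret

Fix $\epsilon\in(0,1]$, and put
$$\mathcal S=\{\epsilon,2\epsilon,4\epsilon,\dots\}\cap(0,1],\quad\Gamma=16\Lambda^2,\quad n_1=(1+4\Gamma)^{Nq},\quad\eta=\frac{\gamma}{168G^2W^2}.$$

Time is cut into blocks of $W$ steps. During block $b$, all players hold the same distribution $p_b$ on $\mathcal K$. The *mass* of $A\subset\mathbb R^{Nq}$ at time $t$ is $p_b\{z:z_t\in A\}$.

For a center $y$ and scale $s$, call a path $z$ *near* if $\|z_t-y\|\le s/2$, and *far* if $\|z_t-y\|\ge2\Lambda s$. Near and far paths bet against each other on the outcome of the test, with stakes
$$\psi_t(z)=p_b(\text{near})\,\mathbf 1\{z\text{ is far}\}-p_b(\text{far})\,\mathbf 1\{z\text{ is near}\}.\tag{5}$$
All ties and choices of separated sets are resolved by a fixed common rule.

**Algorithm 1** Online distributed NE seeking with unstamped gradients

**Input:** $\mathcal K$, $W$, $\epsilon$. Set $p_1=p_2=p_3$ to the uniform distribution.

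At each time $t$ of block $b$, the players do the following.

1. Find the least $r_t\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ for which some ball $\mathbb B(m_t,r_t)$ with $m_t\in\mathcal M$ has mass above $1/2$.
2. Draw $s_t=s$ with probability $\epsilon/(2s)$ for each $s\in\mathcal S$, and $s_t=0$ otherwise. If $s_t=0$, play $m_t$, set $\psi_t=Y_t=0$, and skip lines 3–5.
3. Draw $y_t$ uniformly from a maximal $s_t/2$-separated subset of $\mathcal M\cap\mathbb B(m_t,\Gamma s_t)$ that contains $m_t$. Define $\psi_t$ by (5).
4. Draw a uniform probe at $(y_t,s_t)$, with player $i_t$ and statistic $h_t$, and a uniform sign $\xi_t$. Play $y_t$ if $\xi_t=1$, and $y_t'$ otherwise.
5. Player $i_t$ later computes and floods $Y_t=2\xi_t\sum_gh_t(g)$. The sum is over all gradients it receives in steps $t,\dots,t+W-1$.

Before block $b+3$, they set
$$p_{b+3}(z)=p_b(z)\big(1+\eta U_b(z)\big),\qquad U_b(z)=\sum_{t\in\text{block }b}s_t\psi_t(z)(Y_t-\gamma s_t).$$

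The algorithm is well defined. Each $Y_t$ of block $b$ reaches everyone before block $b+3$. It involves at most $2W$ gradients, so $|Y_t|\le8GW$ and $|\eta U_b|\le1/2$. Also $\sum_zp_b(z)\psi_t(z)=0$, so $p_{b+3}$ is a probability distribution.

The next lemma says that a path distant from $m_t$ has a substantial stake, however small its weight.

**Lemma 2:** For every $z\in\mathcal K$,
$$\mathbb E\big[s_t^2|\psi_t(z)|\ \big|\ p_b\big]\ge\frac{\epsilon}{4\Gamma n_1}\big(\|z_t-m_t\|-\Gamma\epsilon\big).$$

**Proof:** Let $e=\|z_t-m_t\|\le1$. We may assume $e\ge\Gamma\epsilon$. Let $s\in\mathcal S$ be largest with $2\Lambda s\le e$. Then $e<4\Lambda s$ and $s':=s/(4\Lambda)\in\mathcal S$.

If $r_t\le s/2$, take scale $s$ and center $m_t$. Then $z$ is far, and the near paths have mass above $1/2$.

If $r_t>s/2$, take scale $s'$. Since $e<\Gamma s'$, some available center lies within $s'/2$ of $z_t$, so $z$ is near. By minimality of $r_t$, the ball of radius $2\Lambda s'=s/2$ about this center has mass at most $1/2$. The far paths therefore have mass at least $1/2$.

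In both cases, some scale $\bar s\ge e/\Gamma$ and some center give $|\psi_t(z)|\ge1/2$. This pair is drawn with probability at least $\epsilon/(2\bar sn_1)$. □

**Theorem 1:** Let Assumptions 1–3 hold, let $\mathcal K$ have entropy at most $H$, and take $\epsilon=\min\{1,W\sqrt{H/(T\log T)}\}$. Without time stamps, Algorithm 1 guarantees, for every player,
$$\mathbb ER_{i,T}\le G\,\mathbb E\sum_{t=1}^T\|x_t-x_t^*\|\le C\Big(W\sqrt{TH\log T}+\mathrm{dist}(x^*,\mathcal K)\Big).\tag{6}$$
In the rescaled units, $C=G^3(2N/\mu)^{O(Nq)}$.

**Proof:** Extend costs, delays and paths beyond $T$ by repeating their last values. This does not affect the first $T$ actions. Let $z\in\mathcal K$ attain the distance, and put $d_t=\|z_t-x^*_t\|$ and $a_t=s_t\psi_t(z)$.

*Step 1: moments of one update.* Let $\mathcal F_b$ be generated by the random draws of blocks $1,\dots,b$. The statistics of block $b$ involve only actions from blocks $b-1$, $b$ and $b+1$. By induction, $p_b$ is $\mathcal F_{b-2}$-measurable.

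Condition on $\mathcal F_{b-1}$ and on the scales, centers and probes of blocks $b$ and $b+1$. Then $p_b$ and $p_{b+1}$ are fixed. The signs of these two blocks remain independent and uniform, and each action in them depends only on its own sign.

For a test at time $t$ in block $b$, let $\mathcal A_t$ be the set of indices of the gradients in $Y_t$. By Assumption 3 this set is fixed, contains $t$, and has at most $2W$ elements. For $k\in\mathcal A_t$, write
$$h_t(g_{i_t,k})=\alpha_{tk}+\beta_{tk}\xi_k,\qquad|\alpha_{tk}|\le2G,\quad|\beta_{tk}|\le1.$$
Here $\beta_{tk}=0$ if $k$ lies in block $b-1$ or is not a test time. The quantity $2\beta_{tt}$ is the response of the probe at time $t$. Summing over the tests of block $b$,
$$U_b(z)=\sum_ta_t(2\beta_{tt}-\gamma s_t)+2\sum_ta_t\xi_t\sum_{k\in\mathcal A_t}\alpha_{tk}+2\sum_t\sum_{k\in\mathcal A_t\setminus\{t\}}a_t\beta_{tk}\xi_t\xi_k.$$

The three parts have degrees 0, 1 and 2 in the signs, so they are orthogonal and the last two have mean zero. Their second moments are at most $4W$, $64G^2W^2$ and $16W$ times $\sum_ta_t^2$, respectively. Averaging over the remaining draws gives
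$$\mathbb EU_b(z)=\sum_t\mathbb E\big[a_t(\rho_t(y_t,s_t)-\gamma s_t)\big],\qquad\mathbb EU_b(z)^2\le84G^2W^2\sum_t\mathbb E\big[s_t^2|\psi_t(z)|\big],\tag{7}$$
where terms with $s_t=0$ are zero.

*Step 2: the weight of $z$ grows.* Suppose $s_t\ge2d_t$. If $z$ is near, then $\|y_t-x_t^*\|\le s_t$, so $\rho_t=0$ by Lemma 1, while $\psi_t(z)\le0$. If $z$ is far, then $\|y_t-x_t^*\|\ge\Lambda s_t$, so $\rho_t\ge2\gamma s_t$, while $\psi_t(z)\ge0$. At every scale, $|\rho_t-\gamma s_t|\le2s_t$. Hence
$$a_t(\rho_t-\gamma s_t)\ge\gamma s_t^2|\psi_t(z)|-3s_t^2\,\mathbf 1\{s_t<2d_t\}.$$

The scales are dyadic, so $\mathbb E[s_t^2\mathbf 1\{s_t<2d_t\}]\le2\epsilon d_t$. Apply $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, together with (7), Lemma 2 and $84G^2W^2\eta=\gamma/2$. This yields
$$\mathbb E\log(1+\eta U_b(z))\ge\eta\epsilon\sum_{t\in\text{block }b}\Big[\frac{\gamma}{8\Gamma n_1}\big(\mathbb E\|z_t-m_t\|-\Gamma\epsilon\big)-6d_t\Big].\tag{8}$$

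*Step 3: summation.* Along each residue class of $b$ modulo 3, the weight of $z$ starts at $e^{-H}$ or more and never exceeds 1. Summed over the complete blocks in $[1,T]$, the left side of (8) is therefore at most $3H$. An incomplete block adds at most $W$ to $\sum_t\|z_t-m_t\|$.

Finally, $\|x_t-x_t^*\|\le(\Gamma+1)s_t+\|z_t-m_t\|+d_t$ and $\mathbb Es_t=\epsilon|\mathcal S|/2$. Hence
$$\mathbb E\sum_t\|x_t-x_t^*\|\le G^2(2N/\mu)^{O(Nq)}\Big(\frac{W^2H}{\epsilon}+\epsilon T\log\frac2\epsilon+\sum_td_t\Big).$$
If $\epsilon<1$, substituting its value and using (2) proves (6). If $\epsilon=1$, (6) follows from the trivial bound $\sum_t\|x_t-x_t^*\|\le T$. □

### 2.3 Lower bounds

Theorems 2 and 3 use the following *scalar setting*. The number of players and the graph are arbitrary, and
$$q=1,\qquad\mathcal M_i=[-1,1],\qquad(\mu,L,G)=(2/3,2,9).$$
Each player $i\ge2$ has cost $x_i^2/2$ and immediate feedback. The cost of player 1 depends only on its own action and has derivative $f_t$. In these two proofs, $x_t$ denotes the action of player 1.

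**Theorem 2:** In the scalar setting with $\tau=2$, there is a set $\mathcal K$ of two paths with the following property. Every deterministic algorithm without time stamps has $R_{1,T}\ge T$ on some instance with $x^*\in\mathcal K$.

**Proof:** Deliver the gradients of steps $2b-1$ and $2b$ together at step $2b$. Let $\bar x_t$ be the actions taken if every delivered multiset is $\{-3,3\}$. Define two instances by
$$f_t^{\pm}(x)=x-\bar x_t\mp3(-1)^t.$$
Each function has constant sign on $[-1,1]$ and magnitude at least 1. The equilibrium paths are $\pm(-1)^t$, whatever the algorithm. By induction, both instances produce the actions $\bar x_t$. Their regrets at step $t$ sum to at least $|\bar x_t-1|+|\bar x_t+1|=2$. □

**Remark 2:** Theorem 2 applies to the algorithm of Ref. [1] with any learning rates. The same construction defeats randomized algorithms if $f_t$ may be chosen after seeing $x_t$, so Assumption 3 cannot simply be dropped.

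Against randomized algorithms, the response to a perturbation must be hidden statistically. Independent decoys have fluctuations of order $\sqrt\tau$. Decoys that share a random density have fluctuations of order $\tau$, and this produces the sharp dependence on the delay.

Let $I=[2,7]$ and $e_k(y)=\cos(k\pi(y-2)/5)$. Let $\zeta_1,\zeta_2,\dots$ be independent with density $\cos^2(\pi u/2)$ on $[-1,1]$. Define the random probability density
$$p_\zeta(y)=\frac15\Big(1+\sum_{k\ge1}\frac{\zeta_ke_k(y)}{4k^2}\Big)\in\Big[\frac1{10},\frac3{10}\Big],\qquad y\in I.$$

Fix a $C^\infty$ probability density $\nu$ on $\mathbb R$ supported in $[4,5]$, and put $\nu_a=\nu(\cdot-a)$ for $|a|\le2$. Let $Q_a^j$ be the law of the multiset formed by one draw from $\nu_a$ and $j-1$ conditionally independent draws from $p_\zeta$, with $\zeta$ unobserved. In the next two proofs, $C$ denotes absolute constants.

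**Lemma 3:** For all $j\ge1$ and $a,a'\in[-2,2]$, $d_H^2(Q^j_a,Q^j_{a'})\le C|a-a'|/j^2$.

**Proof:** List the points in uniformly random order, and put $\Pi_\zeta(y)=\prod_{l=1}^jp_\zeta(y_l)$. The density on $I^j$ is
$$Q_a(y)=\mathbb E_\zeta\Big[\Pi_\zeta(y)\,\frac1j\sum_{l=1}^j\frac{\nu_a(y_l)}{p_\zeta(y_l)}\Big].$$

The function $\nu_a-\nu_{a'}$ has integral zero, and all its derivatives vanish at the ends of $I$. Four integrations by parts give $\nu_a-\nu_{a'}=\sum_{k\ge1}c_ke_k$ with $|c_k|\le C|a-a'|k^{-4}$. Since $\partial p_\zeta/\partial\zeta_k=e_k/(20k^2)$, integration by parts in each $\zeta_k$ gives
$$Q_a-Q_{a'}=\frac1j\sum_k20k^2c_k\,\mathbb E_\zeta\frac{\partial\Pi_\zeta}{\partial\zeta_k}=\frac1j\,\mathbb E_\zeta[S\,\Pi_\zeta],\qquad S=\sum_k20k^2c_k\,\pi\tan\frac{\pi\zeta_k}2.$$
The variables $\pi\tan(\pi\zeta_k/2)$ are independent, centered and have variance $\pi^2$. Hence $\mathbb ES^2\le C|a-a'|^2$.

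Let $\mathcal Y=\{y:j^{-1}\sum_l\nu_a(y_l)\ge1/20\}$. On $\mathcal Y$ we have $Q_a\ge\mathbb E_\zeta\Pi_\zeta/6$. The Cauchy–Schwarz inequality gives
$$\int_{\mathcal Y}\big(\sqrt{Q_a}-\sqrt{Q_{a'}}\big)^2\le\int_{\mathcal Y}\frac{(Q_a-Q_{a'})^2}{Q_a}\le\frac{6\,\mathbb ES^2}{j^2}.$$

Under $\Pi_\zeta$, the variables $\nu_a(y_l)$ are independent and bounded, with mean at least $1/10$. Chebyshev's inequality gives $\Pi_\zeta(\mathcal Y^c)\le C/j$. The integral over $\mathcal Y^c$ is thus at most
$$\int_{\mathcal Y^c}|Q_a-Q_{a'}|\le C\,\mathbb E|S|/j^2.$$
Since $|a-a'|\le4$, the two bounds prove the lemma. □

**Theorem 3:** There is an absolute constant $c>0$ with the following property. In the scalar setting, let $\tau\ge2$, $T\ge4\tau^4$ and $H\ge\log T$. There is a set $\mathcal K$ of entropy at most $H$ such that every randomized algorithm without time stamps has
$$\mathbb ER_{1,T}\ge c\min\Big\{T,\ \tau\sqrt{TH/\log T}\Big\}$$
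on some instance with $x^*\in\mathcal K$.

**Proof:** We draw a random instance before play and bound the average regret. It suffices to do this for deterministic algorithms.

*Step 1: one block.* Let $m=\lfloor(\tau+2)/4\rfloor$, so that $\tau/5\le m\le\tau/2$. A block has $n=4m-2\le\tau$ steps, and all its gradients arrive at its last step. It consists of $m$ pairs of steps, $m-1$ positive decoys and $m-1$ negative decoys, in fixed positions. Each block uses fresh independent sequences $\zeta$ and $\zeta'$.

Let $\Psi_\zeta$ be the identity outside $I$. On $I$, let it be the increasing map that sends the uniform law to $p_\zeta$. Its slope lies in $[2/3,2]$. The positive and negative decoys are
$$f_t(x)=\Psi_\zeta(\beta+x)\qquad\text{and}\qquad f_t(x)=-\Psi_{\zeta'}(\beta-x),$$
with a fresh $\beta$ uniform on $[1,8]$ at each step. Their equilibria are $-1$ and $1$. Whatever action is played, a decoy's magnitude falls in $I$ with probability $5/7$, and it then has density $p_\zeta$ or $p_{\zeta'}$.

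A pair of steps $(t,t')$ uses fresh independent $\beta,\beta'\sim\nu$ and is in one of two states.

| State | $f_t(x)$ | $f_{t'}(x)$ | $(x_t^*,x_{t'}^*)$ |
|---|---|---|---|
| normal | $x+1+\beta$ | $x-1-\beta'$ | $(-1,1)$ |
| swapped | $x+1-\beta'$ | $x-1+\beta$ | $(1,-1)$ |

All these functions satisfy Assumption 2. Put $u=1+x_t$ and $u'=1-x_{t'}$. The pair's regret is at least $u+u'$ if it is normal, and at least $4-u-u'$ if it is swapped. The magnitudes of its positive and negative gradients have laws $(\nu_u,\nu_{u'})$ in the first state and $(\nu_{-u'},\nu_{-u})$ in the second.

Fix the block's actions, and compare its feedback when one pair changes state. Reveal the values of the other pairs, which decoys fall in $I$, and the values of those that do not. These data have the same law in both states and are independent of $\zeta,\zeta'$.

What remains is two independent multisets of the kind in Lemma 3. Each has size $j$ with $j-1\sim\mathrm{Bin}(m-1,5/7)$, so
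$$\mathbb Ej^{-2}\le2\,\mathbb E\frac1{j(j+1)}\le\frac4{m^2}.$$
The quantity $d_H^2$ is subadditive over products and does not increase when data are discarded. The two feedback laws therefore satisfy
$$d_H^2\le C_1(u+u')/m^2\tag{9}$$
for an absolute constant $C_1\ge1$.

*Step 2: the random path.* Put
$$K=\Big\lfloor\min\Big\{\frac H{\log T},\frac T{64m^2}\Big\}\Big\rfloor\ge1,\qquad\ell=\big\lfloor m\sqrt{T/K}\big\rfloor\ge8m^2.$$
Then $n\ell\le4m^2\sqrt T\le T$. Cut time into epochs of $\ell$ blocks, and give any leftover steps the cost $x^2/2$.

A *cell* is one pair position throughout one epoch. The number $M$ of cells satisfies
$$M=m\lfloor T/(n\ell)\rfloor\ge\sqrt{TK}/(8m)\ge K.$$
Form $K$ disjoint groups of $k=\lfloor M/K\rfloor$ cells. Independently in each group, swap nothing with probability $1/2$, and otherwise swap one uniformly chosen cell. All other pairs are normal. Let $\mathcal K$ be the set of resulting paths. It has $(1+k)^K\le T^K\le e^H$ elements.

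*Step 3: one cell.* Fix a cell and the configuration of all other groups. Let $P_0$ be the law of play when nothing in its group is swapped, and $P_1$ the law when this cell is swapped. Let $X$ be the sum of $u+u'$ over the cell, and put $\chi=m^2/(32C_1)$.

Stop the experiment just before the feedback of the first block whose actions push the running sum above $\chi$. The stopped record determines whether $X\le\chi$. By (9), along every history the conditional values of $d_H^2$ sum to at most $1/32$.

Backward induction over blocks, using $(1-a)(1-b)\ge1-a-b$, shows that the stopped records have $d_H^2\le1/32$. Hence
$$|P_0(X\le\chi)-P_1(X\le\chi)|\le1/4.$$

If $P_0(X\le\chi)\le1/2$, the cell's expected regret under $P_0$ is at least $\chi/2$. Otherwise its expected regret under $P_1$ is at least $(4\ell-\chi)/4\ge\ell/2$. The two hypotheses have prior probabilities $1/2$ and $1/(2k)$. So the cell contributes at least $\frac14\min\{\chi,\ell/k\}$ to the average regret.

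Sum over the $Kk\ge M/2$ cells in the groups. The average regret is at least
$$\tfrac14\min\{M\chi/2,\ K\ell\}\ge c'm\sqrt{TK}$$
for an absolute $c'>0$. The definitions of $m$ and $K$ finish the proof. □

The last lower bound is specific to games. The players' multisets cannot be aligned with one another, and coupling lets each player's own gradients be uninformative.

**Theorem 4:** There are absolute constants $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, $q=1$, $\mathcal M=[-1,1]^N$, $\tau=2$, $\mu=1/2$, and
$$\mathcal K=\Big\{\big(\tfrac12(-1)^t\sigma\big)_{t\le T}:\sigma\in\{-1,1\}^N\Big\}.$$
For suitable $L,G=O(N^7)$ and every $T\le e^{cN}$, every randomized algorithm without time stamps has $\max_i\mathbb ER_{i,T}\ge T/128$ on some instance with $x^*\in\mathcal K$.

**Proof:** *Step 1: random slopes that imitate slope zero.* Let $\bar s=1+N^2$. By the extremal property of Chebyshev polynomials, every polynomial $P$ of degree at most $N$ satisfies
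$$|P(0)|\le\cosh\big(N\,\mathrm{arccosh}(1+2/N^2)\big)\max_{[1,\bar s]}|P|\le4\max_{[1,\bar s]}|P|.$$
By the Hahn–Banach and Riesz theorems, $P\mapsto P(0)$ is represented by a signed measure on $[1,\bar s]$ of norm at most 4. Normalizing it gives a random slope $s\in[1,\bar s]$, a random sign $\kappa$, and a number $\alpha\ge1/4$ with
$$\mathbb E[\kappa P(s)]=\alpha P(0)\qquad\text{whenever }\deg P\le N.\tag{10}$$

Let $w=4\bar s$, and let $\nu$ now be the $(N+2)$-fold convolution of the uniform density on $[-w,w]$. Then $\|\nu^{(k)}\|_{L^1}\le w^{-k}$ for $k\le N+1$. Put $B_0=\bar s+(N+2)w$ and $B=128B_0$.

*Step 2: an ideal experiment.* Draw $\sigma$ uniformly, and put $\sigma_t=(-1)^t\sigma$ and $x^*_t=\sigma_t/2$. The gradients of each block $\{2b-1,2b\}$ arrive together at step $2b$. For each block and player, draw an independent copy $(s_i,\kappa_i)$ of $(s,\kappa)$. With independent $\beta_{i,t}\sim\nu$, answer the queries using
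$$F^0_{i,t}(x)=s_ix_i-\kappa_i\sigma_{i,t}B+\beta_{i,t}.$$

Suppose player $i$ plays $x$ and then $y$ in a block starting at time $t$. One gradient has offset $B$ and the other has offset $-B$. List them in that order, which determines the multiset. Let $A(s)$ be the density of $(B+sx+\beta,\,-B+sy+\beta')$, and let $A'(s)$ be the same density with $x$ and $y$ exchanged. The list has density
$$\tfrac12\mathbb E[A(s)+A'(s)]-\tfrac12\sigma_{i,t}\,\mathbb E\big[\kappa(A(s)-A'(s))\big].\tag{11}$$

The first term does not involve $\sigma$. The function $s\mapsto A(s)-A'(s)$ vanishes at zero, and its $(N+1)$th derivative has $L^1$ norm at most $2(2/w)^{N+1}$. By (10), its Taylor polynomial of degree $N$ at zero contributes nothing to (11). The second term therefore has $L^1$ norm at most $(2\bar s/w)^{N+1}\le2^{-N}$.

Replace each list by a draw from the first term of (11). This makes the record of play independent of $\sigma$, and changes the joint law of $\sigma$ and the record by at most $NT2^{-N}$ in total variation.

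*Step 3: typical queries.* For $x\in\mathcal M$, put $e_{i,t}(x)=\frac12-\sigma_{i,t}x_i$. Then $|e_{i,t}(x)|=|x_i-x^*_{i,t}|\le3/2$. Define
$$\mathcal X_t=\Big\{x\in\mathcal M:\sum_i\kappa_ie_{i,t}(x)\ge N/32\Big\}.$$
Let $\mathcal E$ be the event that, at every time $t$, both of the following hold:

- the joint action and the $N$ query points $(x_{i,t},\hat x_{-i,t})$ each satisfy $\sum_je_{j,t}\ge N/4$;
- the $N$ query points lie in $\mathcal X_t$.

By Hoeffding's inequality, a point independent of $\sigma$ violates the first condition with probability at most $e^{-N/32}$.

The queries of a block are independent of that block's signs $\kappa_i$, given $\sigma$ and the past. For a query satisfying the first condition, the sum defining $\mathcal X_t$ has mean at least $N/16$. By Hoeffding's inequality again, it violates the second condition with probability at most $e^{-N/4608}$. Thus
$$\Pr(\mathcal E^c)\le NT2^{-N}+(N+1)Te^{-N/32}+NTe^{-N/4608}\le1/2$$
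for suitable $c$ and $N_0$. Fix $\sigma$ and all coefficients so that $\mathcal E$ has probability at least $1/2$ over the algorithm's seed.

*Step 4: a game that gives the same answers.* For $x\in\mathcal X_t$,
$$\langle F_t^0(x),x-x_t^*\rangle\ge\frac{BN}{32}-\frac32B_0N\ge\frac52N\ge\|x-x^*_t\|^2.$$
Moreover $\|x-x_t^*\|\ge\sqrt N/32$, so $\|F_t^0(x)\|\le2B\sqrt N\le L_0\|x-x^*_t\|$ with $L_0=64B$.

Define $F_t=F_t^0$ on $\mathcal X_t$ and $F_t(x_t^*)=0$. On $\mathcal X_t\cup\{x_t^*\}$, this map is 1-strongly monotone and $L_0$-Lipschitz. Hence $\mathrm{id}-L_0^{-2}F_t$ is $\sqrt{1-L_0^{-2}}$-Lipschitz there.

Kirszbraun's theorem [19] states that a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. Extending $\mathrm{id}-L_0^{-2}F_t$ in this way makes $F_t$ both $\frac12$-strongly monotone and $2L_0^2$-Lipschitz on $\mathcal M$. Since $L_0=O(N^3)$ and $F_t(x_t^*)=0$, we may take $L,G=O(N^7)$.

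The costs $J_{i,t}(x)=\int_0^{x_i}F_{i,t}(u,x_{-i})\,du$ have pseudo-gradient $F_t$ and NE $x^*_t$. On $\mathcal E$, play in this game coincides with the ideal experiment, and $\|x_t-x_t^*\|^2\ge N/16$ at every step. By (2), $N^{-1}\sum_iR_{i,T}\ge T/64$ on $\mathcal E$. Taking expectations proves the theorem. □

### 2.4 Comparison with time-stamped feedback

The following benchmark is an application of the halving method [20].

**Proposition 1:** Let Assumptions 1–3 hold, let $\mathcal K$ have entropy at most $H$, and let $x^*\in\mathcal K$. With time stamps, a deterministic distributed algorithm has
$$R_{i,T}\le2GDW(Nq+1)H.$$
In the scalar setting, some set of entropy at most $H$ forces expected regret at least $\frac14\min\{T,\tau H\}$ on every algorithm, even with stamps.

**Proof:** By flooding, all players know $F_t(x_t)$ before step $t+2W$. By (1), they then know whether $x_t\ne x_t^*$. In that case they discard, at step $t+2W$, every path with $\langle F_t(x_t),x_t-z_t\rangle\le0$. Strong monotonicity ensures that the true path survives.

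At step $t$ they play a centerpoint of the values $z_t$ of the surviving paths, counted with multiplicity. By the centerpoint theorem [21], this is a point of their convex hull such that every closed half-space containing it contains at least a fraction $1/(Nq+1)$ of them.

Each step with $x_t\ne x_t^*$ thus removes this fraction within $2W$ steps. Each residue class modulo $2W$ therefore contains at most $(Nq+1)H$ such steps, and (2) gives the upper bound.

For the lower bound, take $\lfloor H/\log2\rfloor\ge H/2$ consecutive blocks of $\tau$ steps, truncated at $T$. Give each the cost $(x\pm1)^2/2$ with an independent uniform sign, and deliver its feedback at its end. Each of these steps has expected regret at least $1/2$. Later steps have cost $x^2/2$. □

**Remark 3:** Fix $N$ and the sets and constants of the scalar setting. Let $\tau\ge2$, $T\ge4\tau^4$ and $H\ge\log T$. The minimax regret, in the worst case over sets of entropy at most $H$, is as follows. The tilde hides a factor $\sqrt{\log T}$ in each direction.

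| Feedback | Deterministic algorithms | Randomized algorithms |
|---|---|---|
| with stamps | $\Theta(\min\{T,\tau H\})$ | $\Theta(\min\{T,\tau H\})$ |
| without stamps | $\Theta(T)$ | $\tilde\Theta(\min\{T,\tau\sqrt{TH}\})$ |

On the family of Theorem 4, Proposition 1 gives regret polynomial in $N$ for every $T$. Without stamps, Theorems 1 and 4 place the horizon at which average regret becomes small between $e^{\Omega(N)}$ and $e^{O(N\log N)}$.

## 3 Examples

Theorem 1 applies to infinite families of paths through finite covers.

**Corollary 1:** Let Assumptions 1–3 hold. In the following cases, $d$, $\ell$ and $\theta$ are known constants, and Algorithm 1 is run on a suitable set $\mathcal K$.

1) Suppose $x^*_t=\Phi_t(a)$, where $a\in[0,1]^d$ is unknown and $\Phi_t:[0,1]^d\to\mathcal M$ is a known $\ell t$-Lipschitz map. Then $\mathbb ER_{i,T}=O(W\sqrt T\log T)$.

2) Suppose $x_t^*=\Phi(t\omega)$, where $\omega\in[0,1]^d$ is unknown and $\Phi$ is an unknown $\ell$-Lipschitz map into $\mathcal M$, 1-periodic in each argument. Then $\mathbb ER_{i,T}=O(WT^{(d+1)/(d+2)}\log T)$.

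3) Suppose $\phi_T\le T^\theta$ with $0\le\theta<1$. Then $\mathbb ER_{i,T}=O(WT^{(2+\theta)/3}\log T)$.

**Proof:** In case 1, restrict $a$ to a grid of mesh $T^{-2}$. This gives $H=O(\log T)$ and distance $O(1)$.

In case 2, let $\delta=1/\lceil T^{1/(d+2)}\rceil$. Replace $\Phi$ by a map that is constant on cubes of side $\delta$ and takes values in a $\delta$-net of $\mathcal M$. Restrict $\omega$ to a grid of mesh $\delta/T$. This gives $H=O(\delta^{-d}\log T)$ and distance $O(\delta T)$.

In case 3, let $\delta=T^{(\theta-1)/3}$. Keep a point of a $\delta$-net while it is within $2\delta$ of $x_t^*$, and otherwise move to the nearest net point. The NE travels more than $\delta$ between moves. Net-valued paths with at most $T^\theta/\delta$ moves thus give $H=O(T^\theta\delta^{-1}\log T)$ and distance at most $2\delta T$.

Substitute these values in (6). □

**Remark 4:** Equilibria of two $\mu$-strongly monotone games differ by at most $\mu^{-1}$ times the uniform distance between their pseudo-gradients. Case 1 therefore covers quadratic games with a known strongly monotone quadratic part and sinusoidal linear coefficients of unknown bounded amplitudes, frequencies and phases. The market in Ref. [1] has this form. Choosing $W=\max\{N,\lceil\log T\rceil\}$ removes the need to know $\tau$ once $T\ge e^\tau$.

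Case 3 improves the exponent $(5+\theta)/6$ stated in Ref. [1] and needs no bound on pseudo-gradient variation, at a much higher computational cost. It is not claimed to be optimal for slowly moving equilibria, for which faster rates are known without delays [5, 8].

## 4 Conclusions

A fast-moving equilibrium of low entropy can be tracked from delayed gradients without time stamps, provided costs and delays are fixed in advance. In the worst case, the missing stamps have three costs. They make randomization necessary, they raise the regret from $\tau H$ to $\tau\sqrt{TH}$ up to logarithms in the stated range, and they can make the learning time exponential in the number of players.

Three questions remain open here: the optimal rate when all equilibria are interior, whether Theorem 4 holds with a condition number independent of $N$, and which structured sets of paths admit efficient algorithms.
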